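# Distributed Wasserstein Barycenters Require Remembering the Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents that average numbers by gossip can discard their initial values, and so can agents that average probability measures on the line. We prove that in every dimension $d\ge2$ this is impossible for Wasserstein barycenters, whichever pairwise protocol is used. The cause is a rigidity theorem: squared Wasserstein distances to pairwise non-homothetic measures are linearly independent, provided the measures are all absolutely continuous, or all finitely supported and non-collinear. Consequently, any summary of a group that suffices for computing barycenters with newcomers must contain its members, up to translations and dilations. For Gaussian inputs we determine the optimal memory per agent. In large networks it is asymptotic to $d(d+2)\log_2(1/\varepsilon)$ bits for accuracy $\varepsilon$, which is one mean and two covariance matrices. The matching algorithm comes from a closed-form update that converges exponentially to any prescribed weighted barycenter.

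## 1 Introduction

**Problem statement and motivation.** Each agent of a network holds a probability measure on $\mathbb R^d$, and the agents seek the Wasserstein barycenter through random meetings of two neighbors. Cisneros-Velarde and Bullo [8] proposed the PaWBar algorithm, in which an agent overwrites its measure by a displacement interpolation with a neighbor's measure. As in gossip averaging, the agent keeps one estimate and discards the past.

They proved that PaWBar computes barycenters of compatible collections, such as continuous distributions on the line, and conjectured the same for all absolutely continuous measures. They also asked for an exact pairwise algorithm with prescribed weights, and argued that low memory makes PaWBar a plausible model of opinion formation.

Behind these problems lies a question about all algorithms: *how much of the initial data can a network forget and still compute the barycenter?* On the line, a group of agents can be replaced by its barycenter and its total weight. In higher dimension one might hope for some other summary, perhaps a function or a measure on a larger space, to play this role. We show that only the trivial summary does.

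**Wasserstein barycenters and their summaries.** Barycenters were introduced in [2]. They depend on the inputs through a weighted sum of maximal correlation functionals. These functionals are studied in the theory of multivariate risk measures [10, 11]. On the line, a positive combination of them is again one of them, whereas in higher dimension it generally is not. We know of no earlier theorem stating that such a combination determines its terms.

Our proof borrows the degeneration of Brenier's map into Knothe's rearrangement [6]. It ends with a uniqueness argument in the spirit of divergent-beam tomography [12]. We prove the versions that we need.

**Distributed algorithms for Wasserstein barycenters.** Consensus in Wasserstein space was studied by Bishop and Doucet [5] on the line and by Jung and Jung [14] in higher dimension. Regularized barycenters on a fixed support can be computed synchronously [9] or asynchronously [20]. A recent free-support method reaches stationary points [17]. These three solvers consult the original inputs at every iteration.

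Barycenters are NP-hard to compute in high dimension [3], but that concerns time, not information. Our lower bounds are closer in method to the communication bounds of [1, 19] and to the study of finite-memory agents in [13]. We are not aware of earlier memory bounds for barycenters.

**Contributions.** Let $d\ge2$ and $D=d(d+1)/2$.

1. We prove the linear independence of squared Wasserstein distances (Theorem 3.2). For absolutely continuous measures, no smoothness, density bound or condition on the supports is required.
2. We identify exactly what a group must retain (Theorem 3.3). It follows that an exact pairwise protocol, with arbitrary states and arbitrary rules, cannot forget its inputs while further agents may still arrive (Theorem 3.4).
3. For Gaussian inputs, we show that the optimal memory is $d+2D$ numbers per agent in large networks (Theorem 3.8), whereas PaWBar stores $d+D$. A one-way summary of $m$ agents needs $d+mD$ numbers.

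The algorithm behind the upper bound applies pairwise equalizing [16] to a variational formula for Gaussian transport [4]. Its finite-state version follows the idea of quantized consensus [15]. Linear rates for centralized Gaussian algorithms were obtained in [7].

**Paper organization.** Section 2 fixes the notation. Section 3 states the results, and Section 4 proves them. Section 5 discusses opinion dynamics, and Section 6 concludes.

## 2 Notation and preliminary concepts

Let $\mathcal P_2$ be the set of probability measures on $\mathbb R^d$ with finite second moment $M(\mu)=\int|x|^2d\mu$, equipped with the distance $W_2$. The *maximal correlation* is
$$C_\mu(\nu)=\max\{\mathbb E\langle X,Y\rangle: X\sim\nu,\ Y\sim\mu\},$$
so that $W_2^2(\nu,\mu)=M(\nu)+M(\mu)-2C_\mu(\nu)$. The function $C_\mu$ is $\sqrt{M(\mu)}$-Lipschitz for $W_2$, and $C_\mu(\nu)=C_\nu(\mu)$.

For $Y\sim\mu$, let $a(\mu)=\mathbb EY$ and $\sigma(\mu)^2=\mathbb E|Y-a(\mu)|^2$. If $\sigma(\mu)>0$, the *shape* $\hat\mu$ is the law of $(Y-a(\mu))/\sigma(\mu)$. Then
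$$C_\mu(\nu)=\langle a(\mu),a(\nu)\rangle+\sigma(\mu)\,C_{\hat\mu}(\nu).\tag{1}$$
Two measures are *homothetic* if one is the image of the other under $x\mapsto b+tx$ with $t>0$. For non-Dirac measures this means that they have the same shape. A measure is *collinear* if it is supported on a line.

Throughout, $\mathcal C$ denotes either one of the following classes:

- the absolutely continuous measures in $\mathcal P_2$;
- the finitely supported, non-collinear measures.

For $d\ge2$, both classes are dense in $\mathcal P_2$.

A *family* is a finite list $(w_i,\mu_i)$ with weights $w_i>0$. Its *Fréchet functional* is $\nu\mapsto\sum_iw_iW_2^2(\nu,\mu_i)$, and a minimizer is a *barycenter*. Barycenters exist, and the barycenter is unique if some $\mu_i$ is absolutely continuous [2]. The *standard* barycenter has equal weights.

For nondegenerate Gaussians $\mathcal N(a_i,\Sigma_i)$ and weights $\lambda_i$ summing to one, the barycenter is $\mathcal N(\sum_i\lambda_ia_i,S)$. Here $S$ is the unique positive definite solution [2, Theorem 6.1] of
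$$S=\sum_i\lambda_i(S^{1/2}\Sigma_iS^{1/2})^{1/2}.\tag{2}$$
Matrices carry the Frobenius norm. For Gaussians whose covariances lie in a compact set of positive definite matrices, $W_2$ is bi-Lipschitz equivalent to the Euclidean distance between the pairs (mean, covariance).

The agents $1,\dots,n$ are the nodes of a graph $G$. As in [8], the *edge selection process* picks one edge at each time, independently, from a fixed distribution that charges every edge. In particular, every finite sequence of edges has positive probability. The Lebesgue measure of a set $A\subset\mathbb R$ is $|A|$.

## 3 Pairwise protocols and their analysis

### 3.1 Pairwise protocols

**Definition 3.1 (Pairwise protocol).** A *pairwise protocol* consists of a set of states and three rules:

1. each agent computes its initial state from its input measure;
2. the endpoints of the selected edge replace their two states by a function of those two states;
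3. each agent computes an output in $\mathcal P_2$ from its current state.

The rules may depend on the agents' labels and on the time, and no continuity is assumed. Given positive weights $\lambda_1,\dots,\lambda_n$ summing to one, the protocol is *exact on $G$ for $\mathcal C$* if, for all inputs $\mu_i\in\mathcal C$, with probability one all outputs converge in $W_2$ to a barycenter of $(\lambda_i,\mu_i)_{i\le n}$.

The definition covers directed and symmetric updates, time-varying step sizes, and states that contain potentials, transport plans or entire histories.

### 3.2 Analysis of discrete and absolutely continuous measures

**Theorem 3.2 (Linear independence).** *Let $d\ge2$ and let $\mu_1,\dots,\mu_m\in\mathcal C$ be pairwise non-homothetic. If $c_1,\dots,c_m\in\mathbb R$ satisfy*
$$\sum_{j=1}^mc_jC_{\mu_j}(\nu)=0\qquad\text{for all centered }\nu\in\mathcal P_2,\tag{3}$$
*then $c_1=\dots=c_m=0$. In particular, the functions $W_2^2(\cdot,\mu_j)$ are linearly independent.*

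Define the *signature* of a family as the pair
$$\Big(\sum_iw_i\,a(\mu_i),\quad\sum_iw_i\,\sigma(\mu_i)\,\delta_{\hat\mu_i}\Big).$$
Its second entry is a finite measure on the set of shapes. If the weights are equal and known and the $\mu_i$ are pairwise non-homothetic, the signature amounts to the average mean and the unordered list of all the centered measures.

**Theorem 3.3 (The minimal summary of a group).** *Let $d\ge2$. For two families in $\mathcal C$ with the same total weight $w<1$, the following statements are equivalent:*

*(i) for every $\rho\in\mathcal C$, the two families have a common barycenter after $(1-w,\rho)$ is adjoined to each;*

*(ii) their Fréchet functionals differ by a constant;*

*(iii) they have the same signature.*

**Theorem 3.4 (Exact protocols cannot forget).** *Let $d\ge2$, and consider a pairwise protocol that is exact on a directed or undirected graph $G$ for $\mathcal C$. After any finite sequence of edges not containing agent $n$, the joint state of agents $1,\dots,n-1$ determines the signature of $(\lambda_i,\mu_i)_{i<n}$.*

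*If the positive weights $\lambda_i$ are instead allowed to depend on the realization of the edge selection process, but not on the inputs, then the joint state determines the set $\{\hat\mu_1,\dots,\hat\mu_{n-1}\}$.*

**Remark 3.5 (Discussion of the results).**

1. Suppose that a protocol remains exact when one more agent is attached to the network. Then the joint state of the *whole* network determines the signature at *every* time, however close the outputs are to consensus.
2. Theorem 3.2 fails for $d=1$, where $C_\mu$ is linear in the quantile function of $\mu$. The same happens for measures on parallel lines, so collinear measures must be excluded.
3. One step of symmetric PaWBar sends both $(\mu,\mu')$ and two copies of their midpoint to the same state. If $\mu$ and $\mu'$ are not homothetic, the two signatures differ. Hence Conjecture 1 of [8] fails on every connected graph with $n\ge3$. Theorem 3.4 shows that the same obstruction applies to every rule that merges two inputs in this way.

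### 3.3 Analysis of Gaussian measures

We first give a protocol that keeps its input covariance and one further matrix.

**Definition 3.6 (Two-matrix protocol).** Agent $i$ has a weight $w_i>0$ and an input $\mathcal N(a_i(0),\Sigma_i)$ with $\Sigma_i\succ0$. It stores $(a_i,\Sigma_i,U_i)$, where initially $U_i=w_iI$. Its output is $\mathcal N(a_i,S_i)$ with
$$S_i=w_i^2\,U_i^{-1}\Sigma_iU_i^{-1}.$$
When $\{i,j\}$ is selected, the two agents proceed as follows.

1. Both replace their means by $(w_ia_i+w_ja_j)/(w_i+w_j)$.
2. They compute $V=U_i+U_j$, the matrices $A_k=w_k^2V^{-1/2}\Sigma_kV^{-1/2}$ for $k=i,j$, and
$$T=A_i^{-1/2}(A_i^{1/2}A_jA_i^{1/2})^{1/2}A_i^{-1/2}.$$
3. They set $U_i:=V^{1/2}(I+T)^{-1}V^{1/2}$ and then $U_j:=V-U_i$.

If neither agent has met anyone before, this update is a displacement interpolation. The protocol uses no step size and no knowledge of the network.

**Theorem 3.7 (Exact weighted Gaussian barycenters).** *On a connected undirected graph, every output $\nu_i(t)$ of the two-matrix protocol converges with probability one to the barycenter $\nu^*$ with weights $w_i$. Moreover, $\mathbb E\,W_2^2(\nu_i(t),\nu^*)\le K\gamma^t$ for some $K<\infty$ and $\gamma<1$.*

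To compare protocols with arbitrary rules, we count bits. Let
$$\mathcal G=\{\mathcal N(a,\Sigma):\|a\|_\infty\le1,\ I\preceq\Sigma\preceq2I\}.$$
Call a protocol *$(n,\varepsilon)$-accurate* if the same rules work on every connected undirected graph with nodes $\{1,\dots,k\}$, $2\le k\le n$, in the following sense. For all inputs in $\mathcal G$, with probability one, the upper limit of the distance from each output to the standard barycenter is at most $\varepsilon$. Let $b(n,\varepsilon)$ be the least base-2 logarithm of the number of states of such a protocol.

We also consider one-way aggregation. A sender who knows $m$ measures in $\mathcal G$ transmits one message. A receiver who knows one more measure in $\mathcal G$ must then output the standard barycenter of all $m+1$ measures within distance $\varepsilon$. Let $b_\to(m,\varepsilon)$ be the least number of bits in the message.

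**Theorem 3.8 (Optimal memory).** *Let $d\ge2$, $D=d(d+1)/2$, $n\ge3$ and $m\ge2$. As $\varepsilon\to0$,*
$$\Big(d+2D-\frac D{n-1}\Big)\log_2\frac1\varepsilon-O(1)\ \le\ b(n,\varepsilon)\ \le\ (d+2D)\log_2\frac1\varepsilon+O(1),$$
$$b_\to(m,\varepsilon)=(d+mD)\log_2\frac1\varepsilon+O(1).$$
*The implicit constants depend only on $d$ and on $n$ or $m$. In particular, the optimal coefficient of $\log_2(1/\varepsilon)$ in $b(n,\varepsilon)$ tends to $d(d+2)$ as $n\to\infty$.*

**Remark 3.9 (Comparison with the line).** For $d=1$, the barycenter averages means and standard deviations, so two numbers suffice for both tasks. For $d\ge2$, the $d+D$ numbers that describe one Gaussian are insufficient already for $n=3$, however they are used. The cost of one-way aggregation grows linearly with the size of the group. Repeated two-way exchanges are what allow a bounded number of matrices per agent.

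## 4 Proofs of results in Section 3

### 4.1 Proofs of results in Subsection 3.2

Fix coefficients $c_j$, and call a tuple $(\mu_1,\dots,\mu_m)$ *related* if (3) holds.

A *cut* in direction $\theta$ discards the same amount of mass from every $\mu_j$, namely the part on which $\langle\theta,\cdot\rangle$ is largest. We apply cuts to absolutely continuous and to finitely supported measures. In the latter case an atom may be split, and we use only directions for which $\langle\theta,\cdot\rangle$ is injective on each support. The remaining measure is normalized whenever a probability measure is required.

**Lemma 4.1 (Operations on related tuples).**

*(i) Relatedness is preserved by translating each measure separately, by applying a common linear map, and by $W_2$-limits.*

*(ii) Relatedness is preserved by cuts.*

*(iii) If compactly supported measures on $\mathbb R$ with quantile functions $Q_j$ are related, then $\sum_jc_jQ_j$ is constant on $(0,1)$, and $\sum_jc_j|\operatorname{supp}\mu_j|=0$.*

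*Proof.* Part (i) follows from (1), the identity $C_{L_\#\mu}(\nu)=C_\mu(L^\top_\#\nu)$, and continuity.

For (ii), let $p\in(0,1)$ be the mass kept and $\mu_j'$ the normalized remainder. For centered $\nu$, put
$$\nu_R=(1-p)\delta_{R\theta}+p\nu,\qquad\nu_R^0=(1-p)\delta_{R\theta}+p\delta_0.$$
These measures have the same mean, so (1) and (3) give $\sum_jc_j[C_{\mu_j}(\nu_R)-C_{\mu_j}(\nu_R^0)]=0$.

Write $\nu_R$ as the law of $R\xi\theta+X$. Here $\xi\in\{0,1\}$ vanishes with probability $p$, we have $X=0$ on $\{\xi=1\}$, and $X\sim\nu$ given $\xi=0$. Let $\alpha_j$ be the maximum of $\mathbb E\,\xi\langle\theta,Y\rangle$ over couplings with $Y\sim\mu_j$. Then
$$C_{\mu_j}(\nu_R)-C_{\mu_j}(\nu_R^0)=\max\Big[\mathbb E\langle X,Y\rangle-R\big(\alpha_j-\mathbb E\,\xi\langle\theta,Y\rangle\big)\Big].$$
The set of couplings is compact, and both expectations are continuous on it. As $R\to\infty$, the right side therefore tends to the maximum of $\mathbb E\langle X,Y\rangle$ over the couplings that attain $\alpha_j$. These are exactly the couplings with $Y\sim\mu_j'$ given $\xi=0$. The limit is thus $pC_{\mu_j'}(\nu)$, which proves (ii).

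For (iii), we have $C_\mu(\nu)=\int_0^1Q_\mu Q_\nu$. Testing with centered two-point measures shows that $\sum_jc_jQ_j$ is constant. The Stieltjes measure $dQ_j$ has total mass $\max\operatorname{supp}\mu_j-\min\operatorname{supp}\mu_j$, and its atoms correspond to the gaps of the support. Its non-atomic part therefore has mass $|\operatorname{supp}\mu_j|$. Taking non-atomic parts in $\sum_jc_j\,dQ_j=0$ finishes the proof. ∎

**Lemma 4.2 (Reduction to the plane).** *It suffices to prove that (3) implies $c=0$ for compactly supported measures on $\mathbb R^2$.*

*Proof.* The shape of a non-Dirac measure depends continuously on the measure. Cuts that discard sufficiently little mass therefore preserve pairwise non-homothety. Such cuts in the $2d$ coordinate directions make all supports compact.

Now center the measures. For almost every $u\in\mathbb R^d$, the function $\langle u,\cdot\rangle$ has positive variance under each $\mu_j$. Dilate each measure so that this variance is one. The dilated measures are distinct and compactly supported, so any two differ in some moment. Hence, for almost every $v$, their images under $\langle v,\cdot\rangle$ are distinct.

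It follows that the images of the original $\mu_j$ under $(\langle u,\cdot\rangle,\langle v,\cdot\rangle)$ are pairwise non-homothetic. Almost every such map also preserves membership in $\mathcal C$. Apply Lemma 4.1. ∎

**Proof of Theorem 3.2 for absolutely continuous measures.** Suppose that $c_1\ne0$. By Lemma 4.2, we may assume that the measures are planar and compactly supported. The plan is to show that $\mu_1$, seen from many points of a line, has the same angular distribution as one of the other measures.

*Step 1: choosing a base line.* Let $\Omega\subset\mathbb R^2$ be compact. We claim that, for all but countably many unit vectors $\theta$, no line perpendicular to $\theta$ contains two local minimizers of $\langle\theta,\cdot\rangle$ on $\Omega$.

Two such points would minimize $\langle\theta,\cdot\rangle$ on $\Omega\cap B$ and $\Omega\cap B'$, for some disjoint closed discs with rational centers and radii. For given $B$ and $B'$, choose coordinates in which the discs lie on opposite sides of the vertical axis. The difference of the two minima is strictly monotone in $\tau$ for $\theta=(\tau,1)$ and for $\theta=(\tau,-1)$. It is nonzero for $\theta=(\pm1,0)$. So it vanishes for at most two directions, and the claim follows.

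After a common rotation we may therefore use coordinates $(x,h)$ such that

> (a) no horizontal line contains two local minimizers of $h$ on $\operatorname{supp}\mu_j$, for any $j$.

Let $f_j$ be the density of $\mu_j$. For almost every level with respect to the $h$-marginal of $\mu_j$, the $L^1(\mathbb R)$-valued map $h\mapsto f_j(\cdot,h)$ has a Lebesgue point there and a nonzero value. Hence, for almost every $p$, the level with $\mu_j$-mass $p$ above it has these properties for all $j$.

Choose such a $p$ close enough to one to preserve non-homothety. Keep the upper part of each measure, normalize, and translate vertically. We now have related, pairwise non-homothetic measures on $\{h\ge0\}$. They satisfy (a) at positive heights, and

> (b) $\displaystyle\frac1\eta\int_0^\eta\|f_j(\cdot,h)-g_j\|_{L^1}\,dh\to0$ as $\eta\downarrow0$,

where each $g_j\ge0$ is nonzero, integrable and compactly supported. Let $\Gamma$ be the support of $g_1\,dx$. Then $|\Gamma|>0$, and (b) gives $\Gamma\times\{0\}\subset\operatorname{supp}\mu_1$.

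*Step 2: a quantity that depends on only one of many cuts.* For $s,y\in\mathbb R$ and $p\in(0,1)$, define
$$T_j(s,y)=\mu_j\{x-sh\ge y\},\qquad q_j(s,p)=\max\{y:T_j(s,y)=p\}.$$
The function $T_j$ is continuous and nonincreasing in $y$, and $q_j$ is left-continuous in $p$.

Fix slopes $s_1<\dots<s_r$ and masses $\mathbf p=(p_1,\dots,p_r)\in(0,1)^r$. For $k=1,\dots,r$ in turn, keep the part of mass $p_k$ on which $x-s_kh$ is largest. If the remaining mass is already at most $p_k$, do nothing. Denote the unnormalized result by $\mu_j^{\mathbf p}$.

Next keep the lowest part of $\mu_j^{\mathbf p}$ of mass $\delta$, normalize it, and project it to the $x$-axis. Let $\delta\to0$ along a sequence for which the limits $\kappa_j^{\mathbf p}$ exist. We will compare finitely many vectors $\mathbf p$ at a time, and we use the same sequence for all of them. Put $\ell_j(\mathbf p)=|\operatorname{supp}\kappa_j^{\mathbf p}|$. Lemma 4.1 gives
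$$\sum_jc_j\,\ell_j(\mathbf p)=0.\tag{4}$$

Fix $j$. Write $q_k=q_j(s_k,p_k)$ and $q^*=\max_kq_k$, and let $k^*$ be the last index attaining this maximum. We claim that

> (c) $\ell_j(\mathbf p)$ depends on $\mathbf p$ only through $(k^*,p_{k^*})$.

Let $H_k=\{h\ge0,\ x-s_kh\ge q_k\}$, so that $\mu_j(H_k)=p_k$. Cut $k$ removes no mass from $H_k$, because the current measure of $H_k$ is at most $p_k$. For $k<k^*$ we have $H_{k^*}\subset H_k$. Hence the measure just after cut $k^*$ is exactly the restriction $\tilde\mu$ of $\mu_j$ to $H_{k^*}$.

For $k>k^*$ we have $q_k<q^*$, so $H_k$ contains all points of $H_{k^*}$ with $h\le(q^*-q_k)/(s_k-s_{k^*})$. Thus $\mu_j^{\mathbf p}\le\tilde\mu$, with equality on a strip $\{0\le h<\eta\}$. There are two cases.

- Suppose that $\operatorname{supp}\tilde\mu$ meets $\{h=0\}$. For small $\delta$, the lowest parts of $\mu_j^{\mathbf p}$ and $\tilde\mu$ then coincide. So $\kappa_j^{\mathbf p}$ is determined by $\tilde\mu$.
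- Otherwise, the lowest points of $\operatorname{supp}\mu_j^{\mathbf p}$ have positive height. Each of them lies on one of the $r$ non-horizontal cutting lines, or is a local minimizer of $h$ on $\operatorname{supp}\mu_j$. By (a), there are finitely many such points. The measure $\kappa_j^{\mathbf p}$ is supported on their projections, so $\ell_j(\mathbf p)=0$.

Both the case and the value of $\ell_j(\mathbf p)$ are determined by $\tilde\mu$, which proves (c).

For $j=1$, suppose that $\int_{q^*}^\infty g_1>0$. Then (b) shows that $\kappa_1^{\mathbf p}$ has density proportional to $g_1\mathbf 1_{(q^*,\infty)}$. Therefore
$$\ell_1(\mathbf p)=|\Gamma\cap(q^*,\infty)|.\tag{5}$$

*Step 3: matching angular distributions.* Let $\Gamma'$ be the set of $y\in\Gamma$ such that $y>\min\Gamma$ and $|\Gamma\cap(y,y+\eta)|>0$ for all $\eta>0$. It has full measure in $\Gamma$. Since $\Gamma\times\{0\}\subset\operatorname{supp}\mu_1$, every $y\in\Gamma'$ satisfies
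$$0<T_1(s,y)<1,\qquad q_1(s,T_1(s,y))=y\qquad\text{for all }s.$$
We claim that for each $y\in\Gamma'$ there are $j\ne1$ and $\varphi(y)\in\mathbb R$ with
$$T_j(s,\varphi(y))=T_1(s,y)\qquad\text{for all }s\in\mathbb R.\tag{6}$$

Suppose not. Then $s\mapsto q_j(s,T_1(s,y))$ is nonconstant for every $j\ne1$. Choose slopes $s_1<\dots<s_r$, $r\ge1$, on which all these functions are nonconstant. For each $j\neq1$, let $k(j)$ be an index at which the corresponding function is smallest.

Take $y'\in\Gamma'$ with $y'>y$. For $A\subset\{1,\dots,r\}$, define
$$p_k^A=\begin{cases}T_1(s_k,y')&\text{if }k\in A,\\T_1(s_k,y)&\text{if }k\notin A.\end{cases}$$
We may take $y'$ arbitrarily close to $y$. By left-continuity, we can then ensure that for every $j\ne1$ and every $A$, the index $k(j)$ does not maximize $q_j(s_k,p_k^A)$. By (c), $\ell_j(\mathbf p^A)$ is unchanged when $k(j)$ is added to $A$ or removed from it. Hence
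$$\sum_A(-1)^{\#A}\,\ell_j(\mathbf p^A)=0\qquad(j\ne1).$$
For $j=1$, we have $q^*=y$ if $A$ is empty and $q^*=y'$ otherwise. By (5),
$$\sum_A(-1)^{\#A}\,\ell_1(\mathbf p^A)=|\Gamma\cap(y,y']|>0.$$
This contradicts (4), since $c_1\ne0$, and proves the claim.

There are finitely many indices, so (6) holds with one fixed $j\ne1$ on a set $E$ of positive outer measure.

*Step 4: the matching is affine.* For $s>0$, only heights $h=O(1/s)$ contribute to $T_j(s,y)$. For $s<0$, only heights $h=O(1/|s|)$ contribute to $1-T_j(s,y)$. Property (b) therefore gives
$$\lim_{s\to+\infty}sT_j(s,y)=\int(x-y)_+g_j\,dx,\qquad\lim_{s\to-\infty}|s|\big(1-T_j(s,y)\big)=\int(y-x)_+g_j\,dx,$$
and likewise for the index $1$. Subtracting these limits and using (6), we obtain
$$\int(x-\varphi(y))\,g_j\,dx=\int(x-y)\,g_1\,dx\qquad(y\in E).$$
Thus $\varphi(y)=b+ty$ on $E$, with $t=\int g_1/\int g_j>0$.

Let $\mu'$ be the image of $\mu_j$ under the homothety $(x,h)\mapsto((x-b)/t,\,h/t)$. By (6), for each $y\in E$ the slope $(x-y)/h$ has the same law under $\mu_1$ and $\mu'$.

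*Step 5: uniqueness.* Write $z=x+ih$. For integers $k\ge1$, set
$$F_k(\zeta)=\int\Big(\frac{\zeta-z}{\zeta-\bar z}\Big)^k\,d(\mu_1-\mu')(z),\qquad\operatorname{Im}\zeta\ge0.$$
The integrand has modulus at most one, and $h>0$ almost everywhere. So $F_k$ is bounded, holomorphic in the open half-plane, and continuous on its closure.

For real $\zeta=y$, the quotient equals $(s+i)/(s-i)$ with $s=(x-y)/h$. Hence $F_k$ vanishes on $E$. A bounded holomorphic function on a half-plane whose boundary values vanish on a set of positive measure is identically zero. This is the theorem of F. and M. Riesz [18, Theorem 17.18]. Thus $F_k\equiv0$ for all $k$.

For every real $y$, the two laws of $(s+i)/(s-i)$ on the unit circle now have the same Fourier coefficients, so they coincide. Therefore $\mu_1$ and $\mu'$ agree on every half-plane $\{x-sh\ge y\}$. Their characteristic functions agree on a dense set, so $\mu_1=\mu'$. This contradicts the non-homothety of $\mu_1$ and $\mu_j$. ∎

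**Proof of Theorem 3.2 for finitely supported measures.** By Lemma 4.2, it suffices to prove the following statement. *A related tuple of finitely supported, pairwise non-homothetic planar measures with nonzero coefficients has only collinear members.*

We use induction on the total number of atoms. Suppose that some member is non-collinear. Let $N\ge3$ be the largest number of atoms of a non-collinear member, and call the non-collinear members with $N$ atoms *maximal*.

By (1), homothetic terms of a relation can be merged into one term. The induction hypothesis and Lemma 4.1 thus imply:

> (d) if a sequence of cuts removes an atom from some member, then each non-collinear remainder is homothetic to the remainder of another member.

We deduce:

> (e) if some member loses an atom, then every maximal member loses an atom.

Indeed, suppose that a maximal $\mu_i$ loses none. By (d), its remainder is homothetic to that of some $\mu_j$, $j\ne i$. Then $\mu_j$ is maximal and has lost no atom either. The homothety between the two supports matches the atoms hit by each cut. The masses therefore agreed before the cuts as well, which contradicts non-homothety.

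Apply (e) to a single cut. It shows that the extreme atoms of the maximal members in any given admissible direction have equal masses. Next, suppose that two directions select the same vertex of one maximal member but different vertices of another. Two cuts, each removing half of that vertex's mass, would violate (e). Hence the convex hulls of the maximal members have the same normal cones at their vertices, and corresponding vertices have the same masses.

*Case $N=3$.* The maximal members are then homothetic, so there is only one. Center all the measures, and let $h_j$ be the support function of the convex hull of $\operatorname{supp}\mu_j$. Lemma 4.1(iii), applied to projections, gives $\sum_jc_jh_j=0$. The function $h_j(\theta)-h_j(-\theta)$ is linear for a segment or a point. It is not linear for a triangle, which is not centrally symmetric. This is a contradiction.

*Case $N\ge4$.* Let $\mu_1$ be maximal. Choose a vertex $v$ of its hull whose removal leaves a non-collinear set $P$. Such a vertex exists: if removing one vertex leaves a collinear set, remove an endpoint of that set instead.

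There are admissible directions $\theta,\theta'$ in the interior of the normal cone at $v$ that select different vertices of $\operatorname{conv}P$. Otherwise, one point of $P$ would lie on the lines of both edges through $v$, and so would equal $v$.

Let $\omega$ be the mass of $v$. For $0<t<\omega$, cut mass $t$ in direction $\theta$ and then mass $\omega-t$ in direction $\theta'$. By (e), no member loses an atom before the second cut is complete, so each member loses at most one. By (d), the remainder of $\mu_1$ is homothetic to the remainder of some $\mu_j$, $j\ne1$.

- If $\mu_j$ lost an atom, then it is maximal, and both cuts hit only its vertex corresponding to $v$. A vertex is determined by its normal cone and the other atoms. Hence $\mu_j$ is homothetic to $\mu_1$, which is excluded.
- If $\mu_j$ lost no atom, then its support is homothetic to $P$, and the two cuts hit different atoms. Its remaining masses can match those of $\mu_1$ for at most one value of $t$.

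There are finitely many indices $j$ and infinitely many values of $t$, so we reach a contradiction.

Finally, for either class $\mathcal C$, suppose that $\sum_jc_jW_2^2(\cdot,\mu_j)=0$. Dilate $\nu$ by a factor $R>0$ and take the coefficient of $R$. This gives (3), and hence the last assertion of the theorem. ∎

The next lemma shows that a widely spread newcomer reveals the maximal correlations of a group.

**Lemma 4.3 (A large newcomer).** *Let $(w_i,\mu_i)$ be a family in $\mathcal P_2$ of total weight $w<1$, and let $M(\rho)=1$. Let $\rho_R$ be the dilation of $\rho$ by $R$, and let $\beta_R$ be any barycenter of the family with $(1-w,\rho_R)$ adjoined. Then*
$$\lim_{R\to\infty}\Big(\sqrt{M(\beta_R)}-(1-w)R\Big)=\sum_iw_iC_{\mu_i}(\rho).$$

*Proof.* Put $\Lambda=\sum_iw_iC_{\mu_i}$ and $r=(1-w)R$. The measure $\beta_R$ maximizes $2(\Lambda+rC_\rho)-M$. Optimizing over dilations shows that, for large $R$,
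$$\sqrt{M(\beta_R)}=\max_{M(\nu)=1}(\Lambda+rC_\rho)(\nu)=r+\max_{M(\nu)=1}\Big[\Lambda(\nu)-\frac r2W_2^2(\nu,\rho)\Big].$$
If $L$ is a Lipschitz constant of $\Lambda$, the last maximum lies between $\Lambda(\rho)$ and $\Lambda(\rho)+L^2/(2r)$. ∎

**Proof of Theorem 3.3.** By (1), the total weight and the signature determine the Fréchet functional up to a constant. So (iii) implies (ii), and clearly (ii) implies (i).

Assume (i). By Lemma 4.3, homogeneity and density, the two families have the same function $\sum_iw_iC_{\mu_i}$ on $\mathcal P_2$. Evaluation at Dirac masses shows that the first entries of the signatures agree. Evaluation at centered measures gives a relation (3) among the distinct shapes of the two families. By Theorem 3.2, all its coefficients vanish, so the second entries agree. ∎

**Proof of Theorem 3.4.** Suppose that two lists of inputs give agents $1,\dots,n-1$ the same joint state after the given edge sequence. Give agent $n$ the same input in both executions. The two executions then coincide from that time on, for every continuation.

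Let the input of agent $n$ range over the measures $\rho_R$, where $R\in\mathbb N$ and $\rho$ belongs to a countable dense subset of $\{\rho\in\mathcal C:M(\rho)=1\}$. The given edge sequence has positive probability. Hence it has a continuation along which all these countably many executions converge to barycenters.

For the weights $\lambda$ of this realization, the two lists therefore have a common barycenter after any of these $\rho_R$ is adjoined. The proof of Theorem 3.3 shows that their signatures with weights $\lambda$ agree. This proves both assertions. ∎

### 4.2 Proofs of results in Subsection 3.3

Let $w=\sum_iw_i$. On the set $\mathcal U=\{U=(U_1,\dots,U_n):U_i\succ0,\ \sum_iU_i=wI\}$, define
$$J(U)=\sum_iw_i^2\operatorname{tr}(\Sigma_iU_i^{-1}).$$
Let $\mathcal U_0\subset\mathcal U$ be the set on which $J$ is at most its value at $(w_iI)_i$. Put $\Delta(U)=\max_{\{i,j\}}\|S_i-S_j\|$, where the maximum runs over the edges of a connected graph.

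Below, $K$ denotes constants that depend only on $d$, $n$, the weights, and upper and lower bounds for the eigenvalues of the $\Sigma_i$.

**Lemma 4.4 (The dual problem).** *The function $J$ has a unique minimizer $U^*$. At $U^*$, every $S_i$ equals the covariance of the barycenter, and this covariance is real-analytic in $(\Sigma_1,\dots,\Sigma_n)$. On $\mathcal U_0$,*
$$\|U-U^*\|\le K\Delta(U),\qquad K^{-1}\|U-U^*\|^2\le J(U)-J(U^*)\le K\Delta(U)^2.\tag{7}$$

*Proof.* The gradient of $J$ with respect to $U_i$ is $-S_i$. The second derivative in the direction $(H_i)$ is
$$2\sum_iw_i^2\,\big\|U_i^{-1/2}H_iU_i^{-1}\Sigma_i^{1/2}\big\|^2.$$
On $\mathcal U_0$ we have $K^{-1}I\preceq U_i\preceq wI$. Thus $\mathcal U_0$ is compact and convex. On a neighborhood of it of fixed size, $J$ is strongly convex with bounded Hessian.

At the minimizer, all the $S_i$ equal a single matrix $S$. The matrices $T_i=U_i^*/w_i$ satisfy $T_iST_i=\Sigma_i$ and $\sum_i(w_i/w)T_i=I$. Hence $S^{1/2}T_iS^{1/2}=(S^{1/2}\Sigma_iS^{1/2})^{1/2}$, and (2) holds. Analyticity follows from the implicit function theorem.

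Since $\sum_i(U_i-U_i^*)=0$, convexity and connectivity give
$$K^{-1}\|U-U^*\|^2\le J(U)-J(U^*)\le-\sum_i\langle S_i-S_1,U_i-U_i^*\rangle\le K\Delta(U)\|U-U^*\|.$$
This implies (7). ∎

**Proof of Theorem 3.7.** The matrix $T$ is positive definite and satisfies $TA_iT=A_j$. After the update, $U_j=V^{1/2}T(I+T)^{-1}V^{1/2}$. Therefore
$$S_i=S_j=V^{-1/2}(I+T)A_i(I+T)V^{-1/2}.$$
So the update minimizes $J$ over $(U_i,U_j)$ with their sum fixed. In particular, the iterates remain in $\mathcal U_0$.

Compare the update with the move that adds $\tau(S_i-S_j)$ to $U_i$ and subtracts it from $U_j$, for a small fixed $\tau>0$. The Hessian bound shows that this move lowers $J$ by at least $\|S_i-S_j\|^2/K$. The update lowers $J$ at least as much.

An edge attaining $\Delta$ is selected with probability bounded away from zero. By (7), the expectation of $J-J(U^*)$ decreases geometrically. The same argument applies to $\sum_iw_i|a_i-\bar a|^2$, where $\bar a$ is the conserved weighted mean. The mean-square bound follows from (7). Almost sure convergence follows because that bound is summable in $t$. ∎

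Write $B(\Sigma_1,\dots,\Sigma_k)$ for the covariance of the standard barycenter, and $\operatorname{bar}$ for the standard barycenter itself.

**Lemma 4.5 (Distinguishable inputs).** *Let $d\ge2$ and $m\ge2$. There exist cubes $Z_1\subset\mathbb R^{d+D}$ and $Z_2\subset\mathbb R^{(m-1)D}$ with nonempty interior, a map $z=(z_1,z_2)\mapsto\boldsymbol\mu(z)\in\mathcal G^m$ on $Z_1\times Z_2$, measures $\rho_1,\dots,\rho_L\in\mathcal G$, and $c>0$ such that*
$$W_2\big(\operatorname{bar}\boldsymbol\mu(z),\operatorname{bar}\boldsymbol\mu(z')\big)\ge c\,|z_1-z_1'|,\tag{8}$$
$$\max_lW_2\big(\operatorname{bar}(\boldsymbol\mu(z),\rho_l),\operatorname{bar}(\boldsymbol\mu(z'),\rho_l)\big)\ge c\,|z-z'|.\tag{9}$$

*Proof.* We need an elementary fact: the square roots of pairwise non-proportional positive definite quadratic forms $q_k$ are linearly independent. To see this, normalize $q_k(e_1)=1$ and choose $v$, not parallel to $e_1$, for which the values $q_k(v)$ are distinct. The monic quadratics $\tau\mapsto q_k(v+\tau e_1)$ then have disjoint pairs of non-real roots. Analytic continuation around one root changes the sign of exactly one square root, which proves the fact.

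Let $\mathcal O$ be the set of tuples $\boldsymbol\Sigma=(\Sigma_1,\dots,\Sigma_m)$ of pairwise non-proportional matrices with $I\prec\Sigma_i\prec2I$ at which the differential of $B$ is surjective. The map $B$ is analytic and $B(\Sigma,\dots,\Sigma)=\Sigma$. Hence $\mathcal O$ is open and nonempty.

Choose a point $\boldsymbol\Sigma\in\mathcal O$ and finitely many matrices $I\prec P_l\prec2I$ so that the rank of
$$\Psi=\big(B(\cdot,P_l)\big)_{l\le L}$$
at $\boldsymbol\Sigma$ is as large as possible. We claim that this rank is $mD$.

Suppose that it is smaller. By maximality, the rank is constant near $\boldsymbol\Sigma$. Moreover, for every $I\prec P\prec2I$, the differential of $B(\cdot,P)$ vanishes on the kernel of the differential of $\Psi$ there. The constant rank theorem gives a nonconstant curve in $\mathcal O$ along which all these maps $B(\cdot,P)$ are constant. By analyticity in $P$, the same holds for every $P\succ0$.

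By Lemma 4.3, the sum $\sum_iC_{\mathcal N(0,\Sigma_i)}(\mathcal N(0,P))$ is constant along the curve. Letting $P\to\theta\theta^\top$ shows that $\sum_i\sqrt{\theta^\top\Sigma_i\theta}$ is constant along the curve for each $\theta$. By the elementary fact, all points of the curve are permutations of one tuple. This is impossible, which proves the claim.

Thus $\Psi$ is bi-Lipschitz near $\boldsymbol\Sigma$. Since $B$ is a submersion there, its $D$ components extend to a local coordinate system on the covariance tuples. Give all $m$ measures a common mean $a$. Take $z_1=(a,B)$, let $z_2$ consist of the remaining coordinates, and put $\rho_l=\mathcal N(0,P_l)$. The barycenters in (8) and (9) have means $a$ and $ma/(m+1)$, respectively. Both inequalities follow on sufficiently small cubes. ∎

**Proof of Theorem 3.8.** *Lower bounds.* In the cubes of Lemma 4.5, take a grid of spacing $5\varepsilon/c$. It has $N_1N_2$ points, where
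$$N_1\ge c'\varepsilon^{-(d+D)},\qquad N_2\ge c'\varepsilon^{-(m-1)D}$$
for some $c'>0$. By (9), a one-way sender must use different messages for different grid points. This gives the lower bound on $b_\to$.

Now take $m=n-1$, and consider an $(n,\varepsilon)$-accurate protocol with a finite state set $\mathcal S$. Run it on the line graph with nodes $1,\dots,m$. The grid is finite, so there are a realization and a time $t$ at which, for every grid input, all outputs are within $2\varepsilon$ of the barycenter. Fix this realization up to time $t$.

*Different grid points produce different joint states at time $t$.* Suppose that $z\ne z'$ produce the same joint state. Attach agent $n$ to the line, and give it a measure $\rho_l$ that attains the maximum in (9). The fixed edge sequence has positive probability on the larger graph, and after it the two executions coincide. Accuracy forces the two barycenters to be within $2\varepsilon$ of each other. This contradicts (9).

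Let $\mathcal S_i(z_1)$ be the set of states of agent $i$ at time $t$ as $z_2$ ranges over its grid. By the preceding paragraph,
$$\prod_{i=1}^m\#\mathcal S_i(z_1)\ge N_2\qquad\text{for every }z_1.$$
By (8), different values of $z_1$ lead to different outputs. So for fixed $i$, the sets $\mathcal S_i(z_1)$ are disjoint. The inequality of arithmetic and geometric means now gives
$$m\,\#\mathcal S\ \ge\ \sum_{z_1}\sum_{i=1}^m\#\mathcal S_i(z_1)\ \ge\ m\,N_1N_2^{1/m}.$$
Taking logarithms proves the lower bound on $b(n,\varepsilon)$.

*Upper bounds.* The map $B$ is Lipschitz on compact sets of positive definite matrices. A one-way sender may therefore transmit the average mean and the $m$ covariances, each to precision proportional to $\varepsilon$. This proves the upper bound on $b_\to$.

For the network, take $w_i=1$ and a small $\eta>0$ with $1/\eta\in\mathbb N$. Round the entries of each input mean and covariance to $\eta\mathbb Z$, obtaining $a_i$ and $\tilde\Sigma_i$, and start from $U_i=I$.

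When $i$ and $j$ meet, they minimize
$$|a_i|^2+|a_j|^2+\operatorname{tr}(\tilde\Sigma_iU_i^{-1})+\operatorname{tr}(\tilde\Sigma_jU_j^{-1})$$
over vectors and positive definite matrices with entries in $\eta\mathbb Z$, keeping $a_i+a_j$ and $U_i+U_j$ fixed. They leave their states unchanged if these are already optimal. The outputs are as in Definition 3.6, with $\tilde\Sigma_i$ in place of $\Sigma_i$.

Both $\sum_i|a_i|^2$ and $J$ are nonincreasing. On graphs with at most $n$ nodes, the reachable states $(a_i,\tilde\Sigma_i,U_i)$ therefore lie in a bounded set. Their number is at most $K\eta^{-(d+2D)}$.

Each change strictly lowers $\sum_i|a_i|^2+J$, so only finitely many changes occur. With probability one, every edge is selected infinitely often, and the final state is then optimal on every edge.

In the final state, moving $\pm\eta$ between neighbors in one coordinate of the means cannot help. So neighboring means differ by at most $\eta$ in each coordinate. Moving $\pm\eta(e_ke_l^\top+e_le_k^\top)$ from $U_j$ to $U_i$ cannot help either. The Hessian bound then gives $\Delta(U)\le K\eta$.

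By (7) and the Lipschitz continuity of $B$, every output is within $K\eta$ of the barycenter of the unrounded inputs. Choosing $\eta$ proportional to $\varepsilon$ completes the proof. ∎

## 5 The relevance of the results in opinion dynamics

Cisneros-Velarde and Bullo [8] motivate PaWBar by the view of people as cognitive misers, who keep a simple belief and discard how they arrived at it. Their example uses Gaussian beliefs of equal variance. Such beliefs are homothetic, and Theorem 3.3 shows that merging them loses nothing relevant to future barycenters. Within either class $\mathcal C$ and for $d\ge2$, merging beliefs of different shapes into one belief always loses something.

A society that is open to newcomers and debates two or more quantities therefore faces a choice. It can forget the shapes of its initial beliefs, or it can be guaranteed to reach their barycenter, but it cannot do both.

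Theorem 3.8 gives the price of that guarantee. A Gaussian belief about two quantities takes five numbers, while reaching the barycenter in large societies takes eight numbers per person. The two-matrix protocol shows how to use them: each person keeps a current mean, a current covariance, and the covariance with which they started.

## 6 Conclusion

In dimension at least two, the Fréchet functional of a finite family determines the shapes of its members. This holds for absolutely continuous measures and for finitely supported non-collinear measures. Exact pairwise protocols must therefore preserve these shapes for as long as another agent may arrive. For Gaussians, this doubles the optimal covariance memory in large networks, and a closed-form protocol with that memory converges exponentially.

Several questions remain open. We do not know whether Theorem 3.2 holds for all non-collinear measures, or whether it has an analogue for infinite populations. For fixed $n$, the two coefficients in the bounds on $b(n,\varepsilon)$ differ by $D/(n-1)$. Finally, the memory lower bound concerns rules that work on networks of different sizes, and we have not determined the optimal memory for a single known graph.

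## References

[1] H. Abelson. Lower bounds on information transfer in distributed computations. *J. ACM*, 27:384–392, 1980.

[2] M. Agueh and G. Carlier. Barycenters in the Wasserstein space. *SIAM J. Math. Anal.*, 43:904–924, 2011.

[3] J. M. Altschuler and E. Boix-Adserà. Wasserstein barycenters are NP-hard to compute. *SIAM J. Math. Data Sci.*, 4:179–203, 2022.

[4] R. Bhatia, T. Jain, and Y. Lim. On the Bures–Wasserstein distance between positive definite matrices. *Expo. Math.*, 37:165–191, 2019.

[5] A. N. Bishop and A. Doucet. Network consensus in the Wasserstein metric space of probability measures. *SIAM J. Control Optim.*, 59:3261–3277, 2021.

[6] G. Carlier, A. Galichon, and F. Santambrogio. From Knothe's transport to Brenier's map and a continuation method for optimal transport. *SIAM J. Math. Anal.*, 41:2554–2576, 2010.

[7] S. Chewi, T. Maunu, P. Rigollet, and A. J. Stromme. Gradient descent algorithms for Bures–Wasserstein barycenters. In *Conference on Learning Theory*, 2020.

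[8] P. Cisneros-Velarde and F. Bullo. Distributed Wasserstein barycenters via displacement interpolation. *IEEE Trans. Control Netw. Syst.*, 10:785–795, 2023. arXiv:2012.08610.

[9] P. Dvurechensky, D. Dvinskikh, A. Gasnikov, C. A. Uribe, and A. Nedić. Decentralize and randomize: faster algorithm for Wasserstein barycenters. In *Advances in Neural Information Processing Systems*, 2018.

[10] I. Ekeland, A. Galichon, and M. Henry. Comonotonic measures of multivariate risks. *Math. Finance*, 22:109–132, 2012.

[11] I. Ekeland and W. Schachermayer. Law invariant risk measures on $L^\infty(\mathbb R^d)$. *Stat. Risk Model.*, 28:195–225, 2011.

[12] C. Hamaker, K. T. Smith, D. C. Solmon, and S. L. Wagner. The divergent beam X-ray transform. *Rocky Mountain J. Math.*, 10:253–283, 1980.

[13] J. M. Hendrickx, A. Olshevsky, and J. N. Tsitsiklis. Distributed anonymous discrete function computation. *IEEE Trans. Automat. Control*, 56:2276–2289, 2011.

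[14] P. Jung and Y. M. Jung. Network consensus in the Wasserstein space of probability measures defined on multi-dimensional Euclidean spaces. arXiv:2509.25895, 2025.

[15] A. Kashyap, T. Başar, and R. Srikant. Quantized consensus. *Automatica*, 43:1192–1203, 2007.

[16] J. Lu, C. Y. Tang, P. R. Regier, and T. D. Bow. Gossip algorithms for convex consensus optimization over networks. *IEEE Trans. Automat. Control*, 56:2917–2923, 2011.

[17] X. Qiao, B. Hou, P. Mai, W. Li, W. Yan, and Y.-J. A. Zhang. Decentralized free-support Wasserstein barycenter. arXiv:2612.35021, 2026.

[18] W. Rudin. *Real and Complex Analysis*. McGraw-Hill, 3rd edition, 1987.

[19] J. N. Tsitsiklis and Z.-Q. Luo. Communication complexity of convex optimization. *J. Complexity*, 3:231–243, 1987.

[20] C. Zhang, H. Qian, and J. Xie. An asynchronous decentralized algorithm for Wasserstein barycenter problem. arXiv:2304.11653, 2023.
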